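# One Round or 1/δ Rounds: A Threshold for Sparse Matrix Compression in Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Radiotherapy planning can be accelerated by replacing a dense $m\times n$ matrix with a random sparse one. The solver can then exploit the sampling error, and we show that a published feasibility guarantee fails for this reason. We determine how many rounds of sparsifying and solving are needed to repair it. We consider arbitrary convex problems whose variables lie in a box. The goal is a solution whose nominal objective is at most the optimum and whose nominal dose is correct, row by row, to within $\delta$ times the $\ell_1$ norm of the row.

If fewer than $q$ rows may be exceptions, one round with $O(\delta^{-2}(\log m+n/q))$ samples per row suffices. If none may, a reweighting scheme succeeds with $\tilde O((m+n)/\delta^2)$ samples per round and $O(\delta^{-1}\log m)$ rounds. For $m\ge n^{1+\eta}$ with fixed $\eta>0$, it takes $O(1/\delta)$ rounds.

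We prove that this is optimal. For $\delta\le 1/100$ and sufficiently large dimensions, every algorithm that reads the matrix in at most $1/(20\delta)$ passes must store $\tilde\Omega(\delta^6mn/q)$ bits. For tall matrices the worst-case number of rounds therefore jumps from one to $\Theta(1/\delta)$. The obstruction persists for linear feasibility over a box with a nonnegative square matrix: for $n^{-\eta/30}\le\delta\le1/\mathrm{polylog}\,n$, even $n^{2-\eta}$ bits of memory require $\tilde\Omega(1/\delta)$ passes.

## 1 Introduction

A radiotherapy plan assigns an intensity $x_j$ to each of $n$ beamlets. The $m$ voxels of the patient receive the dose $Ax$, where $A$ is the dose influence matrix. Each beamlet has a few large entries along its path. Scatter gives it many small entries elsewhere, and these dominate the cost of planning. We write the planning problem as

$$
\mathrm{OPT}=\min_x\ F(x,Ax). \tag{1}
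$$

Here $F$ is a closed convex function that equals $+\infty$ when a constraint is violated. Throughout, OPT is finite and $F(x,d)$ is finite only for $x\in[-1,1]^n$. Any bounded range of intensities can be scaled into this box. We assume no smoothness and no constraint qualification. A common instance is

$$
\begin{aligned}
\text{minimize}\quad &\sum_s\sum_{i\in I_s}\Big(w_+^s\,((Ax)_i-d^s)_+^2+w_-^s\,(d^s-(Ax)_i)_+^2\Big)+\|Px\|_2^2\\
\text{subject to}\quad &\max_{i\in I_s}(Ax)_i\le d^s_{\rm Max},\quad \operatorname*{mean}_{i\in I_s}(Ax)_i\le d^s_{\rm Mean}\quad\text{for all } s,\qquad 0\le x\le 1,
\end{aligned}\tag{2}
$$

where the $I_s$ are anatomical structures, the $d^s$ are prescriptions, and $P$ takes differences of neighboring beamlets.

Adeli, Tefagh, Jhanwar and Zarepisheh [1] proposed solving (2) with a sparse matrix $S$ in place of $A$. Their method, Randomized Minor-value Rectification (RMR), retains the large entries and samples the others row by row. It performs well on patient data. They also state that the resulting plan violates each original constraint by no more than the sampling error of a fixed vector [1, Theorem 3.6]. However, the plan depends on $S$, and the solver can move intensity to the beamlets that a row failed to sample. We show that the stated bound is false.

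This leaves open the question behind their work: what does it take for sparse problems to stand in for the dense one? Let $\sigma_i$ be the $\ell_1$ norm of the entries of row $i$ that are not retained. It bounds the dose that those entries can deliver.

**Definition 1.1.** A pair $(x,d)$ is a *$(\delta,q)$-plan* if $F(x,d)\le\mathrm{OPT}$ and fewer than $q$ rows have $|(Ax-d)_i|>\delta\sigma_i$.

The nominal dose $d$ satisfies every constraint and is at least as good as the optimum. For $q=1$, the delivered dose is close to it in every voxel. A *round* consists of one pass over the rows of $A$, followed by any computation on what was stored.

In this study, we obtain three results.

1. **One round controls all but a few voxels.** With $k\gtrsim\delta^{-2}\log m$ samples per row, the solver can exploit only $O(n/(k\delta^2))$ rows (Theorem 3.3).
2. **Reweighting controls every voxel.** We give more samples to the exploited rows and average the plans. This takes $O(\delta^{-1}\log m)$ rounds in general and $O_\eta(1/\delta)$ rounds if $m\ge n^{1+\eta}$ (Theorem 3.4). It applies to the general problem (1).
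3. **No method needs substantially fewer rounds.** In the parameter range of Theorem 4.1, an algorithm with at most $1/(20\delta)$ rounds needs as much storage as the one-round method, up to powers of $\delta$ and logarithms. Theorem 4.3 gives nearly the same conclusion for explicit linear programs.

The lower bounds are the main contribution. They are unconditional and cover every form of compression computed in passes, including low-rank corrections, quantization and adaptive sampling.

## 2 Related Work

Entrywise sparsification has mostly been studied in the spectral norm [2, 3, 4, 5]. In radiotherapy, recent work combines sparse and low-rank approximations [6], and an earlier method corrects a truncated matrix by repeated solves [7]. Jeraj and Keall [8] observed that planning adapts to Monte Carlo noise in the dose matrix. Our results quantify the worst-case cost of removing such an effect.

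A second line of work treats linear feasibility over a box as a box-simplex game. Sherman's area-convexity method [9] solves these games with $\tilde O(1/\delta)$ matrix-vector products, and Assadi et al. [10] give a streaming implementation. Jin and Sidford [11] use $\tilde O((m+n)/\delta^2)$ sequentially chosen samples. An upper bound of $\tilde O(1/\delta)$ passes is thus known for this special case. Our algorithm accepts any convex $F$, uses its solver as a black box, and removes the logarithm for tall matrices. It adapts Clarkson's reweighting [12], in a form close to Assadi's matching algorithm [13]. The union bound in its analysis is of the kind used for averaging samplers [14].

Lower bounds in the matrix-vector model are known for simplex-based games [15] and for packing and covering programs [16]. For zero-sum games, polynomially fewer than $1/\delta$ products suffice [17], so $1/\delta$ is not a universal barrier. Streaming lower bounds for low-dimensional linear programming [18] concern memory smaller than the number of rows. The polynomial pass bounds of [19] concern exact problems. We need instances that stay hard when every constraint is relaxed and many entries of every row are stored. We build them from pointer chasing [20, 21] and local decoding of Reed–Muller codes [22, 23].

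**Notations.** The rows of $A$ and $S$ are $a_i$ and $s_i$, and $m\ge2$. We write $\hat a_i$ for $a_i$ with its retained entries set to zero, so $\sigma_i=\|\hat a_i\|_1\le\|a_i\|_1$. The retained set is arbitrary and may be empty. We use $z_+=\max(z,0)$, $[N]=\{1,\dots,N\}$, and $\operatorname{avg}$ for a uniform average. A tilde hides logarithmic factors.

## 3 Algorithm Description

We use the sampling step of RMR. To form $s_i$ from $k_i$ samples, copy the retained entries. Then draw $k_i$ independent indices $j$ with probabilities $|\hat a_{ij}|/\sigma_i$, and add $\operatorname{sign}(\hat a_{ij})\sigma_i/k_i$ to entry $j$ for each draw. Different rows are sampled independently. Define

$$e_i(x)=\frac{(a_i-s_i)\cdot x}{\sigma_i},$$

with $s_i=a_i$ and $e_i=0$ if $\sigma_i=0$. On the box, $|e_i(x)|\le2$. Fix $\delta\in(0,1]$ and put $\theta=\delta/6$. The *surrogate problem* is

$$
\min_{x,d}\ F(x,d)\quad\text{subject to}\quad |(Sx-d)_i|\le\theta\sigma_i\ \text{ for all } i. \tag{3}
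$$

The margin keeps the true optimum feasible with high probability. After each solve, Algorithm 1 measures the error in each row and raises the weight of the rows that were exploited. A row with a large weight receives many samples, so no row can be badly exploited often.

---

**Algorithm 1** Reweighted RMR

---

**input** $A$, its retained entries, $F$, and $\delta$

1. Set $B=\max(1,\sqrt{m/n})$ and $T=\lceil \ln m/(\theta\ln(1+2B))\rceil$.
2. Set $k_0=\lceil2\theta^{-2}\ln(80mT)\rceil$, $Z=4(n+1+\ln(40T))$, and $y_i=1/m$ for all $i$.
3. **for** $t=1,\dots,T$ **do**
   - Draw a fresh $S$ with $k_i=k_0+\lfloor B^2Zy_i/\theta^2\rfloor$.
   - Solve (3) to obtain $(x_t,d_t)$.
   - Set $r_{t,i}=(|e_i(x_t)|-\theta)_+$ and $y_i\leftarrow y_i(1+Br_{t,i})/(1+\theta)$.

**output** $(\bar x,\bar d)=\frac1T\sum_t(x_t,d_t)$

---

The update of $y_i$ can be made when row $i$ is read for the next sketch, so the algorithm makes $T$ passes. Proofs of the following statements are in Appendix A. We begin with the failure of a single solve.

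**Proposition 3.1** (Failure of the fixed-vector bound). *For every $n>8$ divisible by $8$, there is an instance of (2) with $m=n+1$ and the following property. For every outcome of RMR with threshold $\epsilon=8/n$, the solution of (2) with $S$ in place of $A$ violates an original constraint by at least $1/4$.*

On these instances the bound $(19+5\log m)\epsilon\|x\|_2$ of [1, Theorem 3.6] is $O(\log n/\sqrt n)$. What does hold for all plans at once is a budget on the total excess error.

**Lemma 3.2** (Error budget). *Let $\beta\in(0,1)$, let $k_i\ge2\theta^{-2}\ln(2m/\beta)$ for all $i$, and fix $x^*\in[-1,1]^n$. With probability at least $1-2\beta$:*

(a) $|e_i(x^*)|\le\theta$ *for every $i$;*

(b) $\sum_ik_i(|e_i(x)|-\theta)_+^2\le4(n+1+\ln(1/\beta))$ *for every $x\in[-1,1]^n$.*

**Theorem 3.3** (One round). *With $k=O(\delta^{-2}(\log m+n/q))$ samples in each row, the solution of (3) is a $(\delta,q)$-plan with probability at least $0.95$.*

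**Theorem 3.4** (Every voxel). *With probability at least $0.95$, Algorithm 1 returns a $(\delta,1)$-plan, and each of its sketches has*

$$O\big((m+n)\,\delta^{-2}\log(m/\delta)\big)$$

*samples in addition to the retained entries. The number of rounds is $O(\delta^{-1}\log m)$. If $m\ge n^{1+\eta}$, it is at most $\lceil12(1+1/\eta)/\delta\rceil$.*

**Corollary 3.5** (Feasibility and optimality for Problem 2). *On the event of Theorem 3.4, the delivered dose $A\bar x$ exceeds each maximum or mean dose limit by at most $\delta\max_i\sigma_i$. The objective of (2), evaluated with the dense matrix, satisfies*

$$\sqrt{\mathrm{obj}(\bar x)}\le\sqrt{\mathrm{OPT}}+\delta\Big(\sum_s\sum_{i\in I_s}\max(w_+^s,w_-^s)\,\sigma_i^2\Big)^{1/2}.$$

*Remark* 3.6. The bound on $A\bar x-\bar d$ uses only that each $x_t$ lies in the box and that $(x_t,d_t)$ satisfies the constraints of (3). It therefore holds for heuristic and nonconvex solvers too. Convexity is used only to bound $F$ at the average.

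On a particular instance, one solve may already be accurate everywhere. Under strong convexity, the multipliers returned by the solver can certify this.

**Proposition 3.7** (Certificate for one solve). *Let $F(x,d)=f(x)+\sum_i\phi_i(d_i)$, where all terms are closed and convex and $f$ is $\mu$-strongly convex with domain in $[-1,1]^n$. Let $S$ have $k$ samples per row. Put $\rho=2+\max_{i:\sigma_i>0}\|a_i\|_2/\sigma_i$ and $\Lambda=\ln(mk\rho)$. With probability at least $0.95$, every pair $(x_S,\lambda)$ with $\lambda_i\in\partial\phi_i(s_i\cdot x_S)$ and $-S^\top\lambda\in\partial f(x_S)$ satisfies*

$$|e_i(x_S)|\le C\Big(\sqrt{\Lambda/k}+\frac{\Lambda\,\sigma_i|\lambda_i|}{\mu k}\Big)\quad\text{for all } i,$$

*where $C$ is an absolute constant.*

Table 1 compares these guarantees with the lower bounds of the next section.

Table 1: Rounds and storage for a $(\delta,q)$-plan with no retained entries. The theorems give the parameter ranges.

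| Result | Problem class | Rounds | Storage |
|---|---|---|---|
| Area convexity [9, 10], $q=1$ | linear feasibility | $\tilde O(1/\delta)$ | $\tilde O(m+n)$ |
| Theorem 3.3 | convex | $1$ | $\tilde O(\delta^{-2}(m+mn/q))$ |
| Theorem 3.4, $q=1$, $m\ge n^{1+\eta}$ | convex | $O(1/\delta)$ | $\tilde O(\delta^{-2}m)$ per sketch |
| Theorem 4.1 | convex | at most $1/(20\delta)$ | $\tilde\Omega(\delta^6mn/q)$ |
| Theorem 4.3 | linear feasibility | at most $1/(\delta\,\mathrm{polylog}\,n)$ | at least $mn^{1-\eta}/q$ |

## 4 Lower Bounds

### 4.1 Convex Problems

A sparsifier with unrestricted access to $A$ could solve the dense problem itself, so a lower bound needs a model of access. We use the streaming model. The algorithm knows $F$ and reads the rows of $A$ in a fixed order, once per round. It has free randomness and unlimited computation. We charge only for the bits carried from one row to the next, and the output is computed from the final memory content. The algorithm must succeed with probability at least $2/3$ on every instance.

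**Theorem 4.1** (Convex problems). *There are absolute constants $c,C>0$ with the following property. Let $\delta\le1/100$, $m\ge q/\delta$ and $n\ge C\delta^{-5}\log^2(mn)$. Every algorithm that computes $(\delta,q)$-plans for (1) in at most $1/(20\delta)$ rounds uses at least*

$$\frac{c\,\delta^6\,mn}{q\log(mn)}$$

*bits of memory. This holds for one fixed $F$, the indicator function of a polyhedron.*

**Corollary 4.2** (Threshold). *Fix $\eta>0$, and consider matrices with $O(\log m)$-bit integer entries, none retained. There are constants $c,C>0$ such that the following holds. Let $m\ge n^{1+\eta}$, $\delta\le1/100$ and $n\ge C\delta^{-5}\log^2m$. Allow $km\log m$ bits of memory, where $k\ge C\delta^{-3}\log m$. The worst-case number of rounds needed for a $(\delta,q)$-plan is*

$$1\quad\text{if } kq\ge Cn/\delta^2,\qquad\qquad\Theta(1/\delta)\quad\text{if } kq\le c\,\delta^6n/\log^2m.$$

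Below the threshold, additional storage changes the number of rounds by at most a constant factor.

### 4.2 Linear Programs

The polyhedron in Theorem 4.1 is not given by a short list of inequalities. The next theorem shows that the difficulty remains when the only exact constraint on $x$ is the box.

**Theorem 4.3** (Linear programs). *For every $\eta\in(0,1)$ there is a constant $C$ such that the following holds for large $n$. Let $qn\le m\le n^{1/\eta}$ and $n^{-\eta/30}\le\delta\le(\log n)^{-C}$. Consider the feasibility problems*

$$x\in[0,1]^n,\qquad l\le Ax\le b,\qquad\text{with } A\ge0.$$

*Every algorithm that computes $(\delta,q)$-plans for them in at most $1/(\delta\log^Cn)$ rounds uses at least $mn^{1-\eta}/q$ bits of memory.*

Take $m=n$ and $q=1$, and normalize the rows. The theorem then shows that the $\tilde O(1/\delta)$ passes of area convexity are optimal up to logarithms in this range of $\delta$, even against algorithms with $n^{2-\eta}$ bits of memory.

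In the construction, a signal follows a chain of table lookups. A direct encoding of logic by relaxed inequalities can double the accumulated error at each step, which permits only $O(\log(1/\delta))$ steps. We instead offer the signal to every possible successor and let auxiliary variables block it. The dense rows force the blockers of the correct successor to be small, regardless of earlier errors. The losses then add up rather than multiply. Local decoding lets one dense row do this for every position of a long table.

### 4.3 Limitations and Broader Impacts

This study is theoretical and reports no experiments. Our sample sizes are too conservative to give a saving at present clinical dimensions. The hard instances are not physical dose matrices, and they do not contradict the experiments of [1]. The threshold is located only up to powers of $\delta$ and logarithms, and the lower bounds use a worst-case row order.

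The results do distinguish two clinical requirements. A dose limit that exempts a small volume can be protected by one sparse solve. A pointwise maximum should be checked against the dense matrix, certified as in Proposition 3.7, or enforced by further rounds.

## 5 Conclusion

For convex problems over a box, the value of sparsification depends on how $kq$ compares with $n$. Well above this threshold, one sparse solve is enough. Well below it, tall problems need $\Theta(1/\delta)$ rounds in the worst case. A reweighted form of RMR attains this number, and no other streaming compression improves it by more than a constant factor.

# A Proofs

## A.1 Proof of Proposition 3.1

*Proof.* Take $n$ tumor voxels whose rows form the identity matrix. Their prescription and maximum dose are $1$, and $w_+=w_-=4$. Add one healthy voxel with row $(1/n,\dots,1/n)$, maximum dose $1/2$ and zero penalty weights. All mean dose limits are $1$. Each beamlet has at most four neighbors.

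RMR retains the identity. It replaces the last row by a probability vector $s$ supported on a set $J$ with $|J|\le n/8$. The plan that equals $1/2$ on $J$ and $1$ elsewhere is feasible for the sparse problem. Its tumor penalty is $|J|$ and its smoothness penalty is at most $|J|$. The optimizer therefore satisfies $4\|x_S-\mathbf 1\|_2^2\le n/4$. By Cauchy–Schwarz, the mean of $x_S$ is at least $3/4$. This mean is the true dose in the healthy voxel. ∎

## A.2 Proof of Lemma 3.2

*Proof.* Fix $x$ in the box. Then $e_i(x)$ is the deviation of a mean of $k_i$ independent variables in $[-1,1]$. Put $Y_i=k_i(|e_i(x)|-\theta)_+^2$. For $z\ge0$, Hoeffding's inequality gives

$$\mathbb P(Y_i>z)\le2\exp\Big(-\tfrac{k_i}{2}\big(\theta+\sqrt{z/k_i}\big)^2\Big)\le\frac\beta m\,e^{-z/2}.$$

Taking $z=0$ and $x=x^*$ shows that (a) fails with probability at most $\beta$. Integration gives

$$\mathbb E e^{Y_i/4}=1+\int_0^\infty\tfrac14e^{z/4}\,\mathbb P(Y_i>z)\,dz\le1+\beta/m.$$

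By independence, $\mathbb E\exp(\sum_iY_i/4)\le e$. Markov's inequality shows that (b) fails at $x$ with probability at most $\beta e^{-n}$. Take a union bound over the $2^n$ vertices of the box. The left side of (b) is convex in $x$, so its maximum is attained at a vertex. ∎

## A.3 Proof of Theorem 3.3

*Proof.* Apply Lemma 3.2 with $\beta=1/40$ and an optimal $x^*$. Put $Z=4(n+1+\ln40)$, and choose $k\ge\max(2\theta^{-2}\ln(80m),\,Z/(q\theta^2))$.

By (a), the pair $(x^*,Ax^*)$ is feasible for (3), so the solution $(x,d)$ has $F(x,d)\le\mathrm{OPT}$. Each row with $|e_i(x)|>2\theta$ contributes more than $k\theta^2\ge Z/q$ to (b). There are fewer than $q$ such rows. Every other row has $|(Ax-d)_i|\le3\theta\sigma_i\le\delta\sigma_i$. ∎

## A.4 Proof of Theorem 3.4 and Corollary 3.5

*Proof.* In each round, apply Lemma 3.2 conditionally on the past, with $\beta=1/(40T)$ and a fixed optimal $x^*$. Its conclusions hold in all rounds with probability at least $0.95$. Assume that they do. By (a), $F(x_t,d_t)\le\mathrm{OPT}$ for every $t$. Convexity gives $F(\bar x,\bar d)\le\mathrm{OPT}$.

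We claim that $\sum_iy_i\le1$ throughout. Suppose this holds at the start of round $t$. Since $k_i\ge B^2Zy_i/\theta^2$, part (b) gives $\sum_iy_ir_{t,i}^2\le\theta^2/B^2$. By Cauchy–Schwarz, $\sum_iy_ir_{t,i}\le\theta/B$. The updated weights therefore sum to at most $(1+\theta)/(1+\theta)=1$.

Since $r_{t,i}/2\in[0,1]$, Bernoulli's inequality gives $1+Br_{t,i}\ge(1+2B)^{r_{t,i}/2}$. The final weight of row $i$ is at most one, so

$$\frac1m\,e^{-\theta T}(1+2B)^{\frac12\sum_tr_{t,i}}\le1.$$

The choice of $T$ and the bound $\ln(1+2B)>1$ yield

$$\frac1T\sum_tr_{t,i}\le\frac{2\,(T^{-1}\ln m+\theta)}{\ln(1+2B)}\le4\theta.$$

In each round, $|(Ax_t-d_t)_i|\le(r_{t,i}+2\theta)\sigma_i$. Averaging gives $|(A\bar x-\bar d)_i|\le6\theta\sigma_i=\delta\sigma_i$.

Each sketch has at most $mk_0+B^2Z/\theta^2$ samples, which is of the stated order. If $m\ge n^{1+\eta}$, then $\ln(1+2B)\ge\frac{\eta}{2(1+\eta)}\ln m$, which gives the bound on $T$.

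For the corollary, $\bar d$ satisfies all dose limits, so the first claim follows. The square root of the objective is the Euclidean norm of a vector made of $P\bar x$ and one coordinate for each pair $(s,i)$ with $i\in I_s$. That coordinate is $\sqrt{\max(w_+^s,w_-^s)}$-Lipschitz in the dose of voxel $i$. The triangle inequality gives the second claim. ∎

## A.5 Proof of Proposition 3.7

We remove one row and restore its effect through a single parameter. A similar device is used for Markov decision processes in [24].

*Proof.* Fix $i$ with $\sigma_i>0$ and condition on the other rows. Put $G(x)=f(x)+\sum_{i'\ne i}\phi_{i'}(s_{i'}\cdot x)$. If $G\equiv+\infty$, there is nothing to prove. Otherwise, let $x(\nu)$ minimize $G(x)+\nu\,a_i\cdot x$. This curve does not depend on $s_i$.

Consider the multiples $\nu$ of $\mu/\|a_i\|_2$ with $|\nu|\le\mu k/\sigma_i$. There are at most $2k\rho+1$ of them. With probability at least $1-1/(20m)$, all of them satisfy $|e_i(x(\nu))|\le\xi$, and also $\|s_i-a_i\|_2\le\xi\sigma_i$, where $\xi=O(\sqrt{\Lambda/k})$. The first bound is Hoeffding's inequality. The second follows from $\mathbb E\|s_i-a_i\|_2\le\sigma_i/\sqrt k$ and the bounded differences inequality.

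If $|\lambda_i|>\mu k/\sigma_i$, the claim follows from $|e_i|\le2$. Otherwise, choose a grid point $\nu$ within $\mu/\|a_i\|_2$ of $\lambda_i$. The point $x_S$ minimizes $G(x)+\lambda_is_i\cdot x$. By strong convexity, the minimizer is $(1/\mu)$-Lipschitz in the linear term. Hence

$$\|x_S-x(\nu)\|_2\le\frac{\|\lambda_is_i-\nu a_i\|_2}{\mu}\le1+\frac{|\lambda_i|\,\xi\sigma_i}{\mu}.$$

Thus $|e_i(x_S)|\le2\xi+\xi^2\sigma_i|\lambda_i|/\mu$. A union bound over $i$ completes the proof. ∎

## A.6 A Reduction from Pointer Chasing

From here on, $T$ denotes the length of a pointer chain. Alice holds $f_{\rm odd}:[N]\to[N]$ and Bob holds $f_{\rm even}:[N]\to[N]$. Let $f_t$ be the map that matches the parity of $t$. Starting from a fixed $\pi_1$, put $\pi_{t+1}=f_t(\pi_t)$. Let $\chi\in\{0,1\}$ be the parity of $\pi_{T+1}$.

**Theorem A.1** (Yehudayoff [21], improving [20]). *Every public-coin protocol with at most $T-2$ messages that computes $\chi$ with error at most $1/3$ communicates $\Omega(N/T)-O(T\log N)$ bits.*

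**Lemma A.2.** *Let $X\subseteq[-1,1]^n$ be a fixed polytope. Suppose that each pointer-chasing input defines at most $m/q$ constraints $l_i\le a_i\cdot x\le b_i$. The bounds are fixed and may be infinite. Each row is assigned in advance to one player and depends only on that player's map. Suppose that:*

- *if $\chi=0$, some $x\in X$ satisfies all constraints;*
- *if $\chi=1$, every $x\in X$ violates some constraint by more than $\delta\|a_i\|_1$.*

*Then computing $(\delta,q)$-plans in at most $(T-3)/2$ rounds requires $\Omega(N/T^2)-O(\log(mN))$ bits.*

*Proof.* Repeat each row $q$ times, pad with zero rows that impose no restriction, and place Alice's rows first. Let $F$ be the indicator of $\{x\in X,\ l\le d\le b\}$.

The players simulate $R$ rounds by exchanging the memory content $2R-1$ times. Bob computes the output $x$. He sends the final memory content and the number of his rows violated by more than $\delta\|a_i\|_1$. Alice announces $\chi=0$ exactly when $x\in X$ and fewer than $q$ rows in total are so violated. If the algorithm exceeds its resources or gives no output, they answer $\chi=1$.

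If $\chi=0$, the answer is correct whenever the algorithm succeeds, because $\sigma_i\le\|a_i\|_1$. If $\chi=1$, it is always correct. There are $2R+1\le T-2$ messages, each exceeding the memory size by $O(\log m)$ bits at most. Apply Theorem A.1. ∎

In both constructions, $N=N_1N_2$ and we identify $[N]$ with $[N_1]\times[N_2]$. We write $\pi_t=(p_t,j_t)$ and regard $f_t(p,\cdot)$ as a table with $N_2$ positions. Unused variables are padded with zero columns.

## A.7 Proof of Theorem 4.1 and Corollary 4.2

*Proof.* Put

$$T=\Big\lfloor\frac1{7\delta}\Big\rfloor,\qquad n_0=\Big\lfloor\frac n{2T}\Big\rfloor,\qquad N_1=\Big\lfloor\frac m{qT}\Big\rfloor,\qquad N_2=\Big\lfloor\frac{\delta^2n_0}{10\ln(mn)}\Big\rfloor.$$

The hypotheses give $N_1,N_2\ge2$. A *label* is either an index $p\in[N_1]$ or a pair $(p,w)$ with $w:[N_2]\to[N]$. There are at most $(mn)^{2N_2}$ labels. Assign each label a vector $c(\cdot)\in\{\pm1\}^{n_0}$ so that distinct labels have inner product at most $\delta n_0$ in absolute value. Independent random vectors do this with positive probability, by Hoeffding's inequality and the bound $(mn)^{4N_2}e^{-\delta^2n_0/2}<1$.

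A *transcript* is a sequence of tables $w_1,\dots,w_T$. It defines states $(p'_1,j'_1)=\pi_1$ and $(p'_{t+1},j'_{t+1})=w_t(j'_t)$. Call it *accepting* if its final state has parity zero. Its vector is

$$\big(c(p'_t),\,c(p'_t,w_t)\big)_{t\le T}\in\{\pm1\}^{2Tn_0}.$$

Let $X$ be the convex hull of the vectors of accepting transcripts. It does not depend on the input. Write its points as $(v_t,v'_t)_{t\le T}$. For each $t$ and $p$, impose

$$v_t\cdot c(p)-v'_t\cdot c\big(p,f_t(p,\cdot)\big)\le2\delta n_0. \tag{4}$$

There are $TN_1\le m/q$ such rows, each of $\ell_1$ norm $2n_0$. At the vector of a transcript, the left side of (4) is:

- zero, if $p'_t=p$ and $w_t=f_t(p,\cdot)$;
- at least $(1-\delta)n_0$, if $p'_t=p$ and $w_t\ne f_t(p,\cdot)$;
- at most $2\delta n_0$ in absolute value, if $p'_t\ne p$.

If $\chi=0$, the transcript $w_t=f_t(p_t,\cdot)$ is accepting and satisfies all constraints.

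If $\chi=1$, every accepting transcript has a first step $t$ with $w_t\ne f_t(p_t,\cdot)$. At that step $p'_t=p_t$. In any convex combination of accepting transcripts, some $t$ is this first step for a total weight of at least $1/T$. The left side of row $(t,p_t)$ is then at least $(1/T-2\delta)n_0\ge5\delta n_0$. The violation is at least $3\delta n_0$, which exceeds $\delta$ times the norm of the row.

Lemma A.2 applies. For $\delta\le1/100$ we have $(T-3)/2\ge1/(20\delta)$. Moreover, $N/T^2=\Omega(\delta^6mn/(q\log(mn)))$. The hypotheses on $m$ and $n$ make this dominate the logarithmic term. This proves the theorem.

For the corollary, the one-round claim is Theorem 3.3, and the lower bound is the theorem just proved. For the matching upper bound, run Algorithm 1 with a fixed rule for breaking ties in (3). Each $(x_t,d_t)$ is determined by its sketch, and $y_i$ is determined by row $i$ and the earlier sketches. It therefore suffices to remember the sketches. They occupy $O_\eta(m\delta^{-3}\log^2m)$ bits in total. ∎

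## A.8 Proof of Theorem 4.3

Put $N_2=\lfloor n^{1-\eta/2}\rfloor$. Exponents in polylogarithmic factors may depend on $\eta$. We first recall a Reed–Muller code and then express its decoder by linear inequalities.

**Lemma A.3** (Code). *For large $n$, there is a field $\mathbb F$ of characteristic two and polylogarithmic size, and a space $V=\mathbb F^D$ with $|V|\le n^{1-\eta/4}$, with the following property. After identifying $[N_2]$ with a subset of $V$, every $w\in\{0,1\}^{N_2}$ has a codeword $c_w:V\to\{0,1\}$ such that*

$$w_j=\bigoplus_{\tau\in\mathbb F\setminus\{0\}}c_w(j+\tau v)\qquad\text{for all } j\in[N_2],\ v\in V. \tag{5}$$

*Proof.* Let $h=\lceil(\log_2n)^{4/\eta}\rceil$ and $D=\lceil\log N_2/\log h\rceil\le h^{\eta/4}$. Let $|\mathbb F|$ be the least power of two that is at least $2Dh$. Then

$$|V|\le4^D(hN_2)^{1+\eta/4}=n^{1-\eta/4-\eta^2/8+o(1)}.$$

Embed $[N_2]$ in $H^D$, where $H\subset\mathbb F$ has $h$ elements. Interpolation gives a polynomial $Q_w$ with $Q_w(j)=w_j$ and total degree at most $D(h-1)\le|\mathbb F|-2$. A univariate polynomial of degree at most $|\mathbb F|-2$ sums to zero over $\mathbb F$. Hence $w_j=\sum_{\tau\ne0}Q_w(j+\tau v)$. Let $c_w=\psi\circ Q_w$, where $\psi:\mathbb F\to\mathbb F_2$ is additive and $\psi(1)=1$. ∎

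Fix a basis $\omega_1,\dots,\omega_L$ of $V$ over $\mathbb F_2$, so $L\le\log_2n$. Let $j^{(\ell)}$ be the coordinates of $j$ in this basis.

A *wire* $u$ is a pair of variables $u[0],u[1]\in[0,1]$. It *carries* the bit $\gamma$ if $u[\gamma]=1$ and $u[1-\gamma]=0$. Its *error* with respect to $\gamma$ is $u[1-\gamma]$.

**Lemma A.4** (Lookup gadget). *There is a system of $O(|V|(L+|\mathbb F|))$ linear inequalities and variables, with each inequality of $\ell_1$ norm at most $3$. It has data inputs $(u_{0,z})_{z\in V}$, address inputs $(b_\ell)_{\ell\le L}$ and an output wire $o$, and satisfies the following.*

(i) *For any inputs, setting all other variables to zero is feasible.*

(ii) *If the inputs carry $c_w$ and the coordinates of $j$, there is a feasible assignment in which $o$ carries $w_j$.*

(iii) *If every inequality is violated by at most $\delta'$, then for every $w$ and $j$,*

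$$o[1-w_j]\le|\mathbb F|\Big(\operatorname*{avg}_z u_{0,z}[1-c_w(z)]+\sum_\ell b_\ell[1-j^{(\ell)}]+(L+1)\delta'\Big).$$

*Proof.* The gadget has three stages.

*Translation.* For $\ell\le L$ and $z\in V$, introduce a wire $u_{\ell,z}$ and impose

$$u_{\ell,z}[\gamma]\le u_{\ell-1,\,z+\gamma'\omega_\ell}[\gamma]+b_\ell[1-\gamma']\qquad(\gamma,\gamma'\in\{0,1\}).$$

Its intended bit is $c_w(z+\sum_{i\le\ell}j^{(i)}\omega_i)$.

*Parity.* For each $v\in V$, combine the wires $u_{L,\tau v}$, $\tau\ne0$, by a chain of $|\mathbb F|-2$ parity gates. A gate with inputs $u,u'$ and output $u''$ imposes

$$u''[1-(\gamma\oplus\gamma')]\le u[1-\gamma]+u'[1-\gamma']\qquad(\gamma,\gamma'\in\{0,1\}).$$

Call the last wire $o_v$. By (5), its intended bit is $w_j$.

*Averaging.* Impose $o[\gamma]\le\operatorname{avg}_v o_v[\gamma]$ for both $\gamma$.

Each inequality bounds a non-input variable by a nonnegative expression, which proves (i).

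For (ii), let every wire carry its intended bit. A translation inequality is an equality if $\gamma'=j^{(\ell)}$, and otherwise its right side is at least one. A parity inequality has left side zero if $\gamma,\gamma'$ are the intended inputs, and otherwise its right side is at least one. The averaging inequalities are equalities.

For (iii), measure errors with respect to the intended bits. Let $E_\ell$ be the average over $z$ of the error of $u_{\ell,z}$. Translation permutes $V$, so taking $\gamma'=j^{(\ell)}$ gives

$$E_\ell\le E_{\ell-1}+b_\ell[1-j^{(\ell)}]+\delta'.$$

The error of a parity gate is at most the sum of its input errors plus $\delta'$. For $\tau\ne0$, the map $v\mapsto\tau v$ permutes $V$. The average error of the $o_v$ is therefore at most $(|\mathbb F|-1)E_L+(|\mathbb F|-2)\delta'$. The last stage adds $\delta'$, and (iii) follows. ∎

We now prove Theorem 4.3.

*Proof.* **Tags.** Let $K=2^\kappa$ be the least power of two with $K\ge\log_2(mn)/\delta$, and identify the field $\mathbb F_K$ with $\{0,1\}^\kappa$. For a positive integer $p\le mn$, let $h_r(p)$ be the value at $r\in\mathbb F_K$ of the polynomial whose coefficients are the binary digits of $p$. These polynomials have degree at most $\log_2(mn)$. Hence

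$$p\ne p'\quad\Longrightarrow\quad h_r(p)=h_r(p')\text{ for at most }\delta K\text{ values of } r. \tag{6}$$

The $r$-th *tag* of a state $(p,j)$ is $H_r(p,j)=(h_r(p),h_r(j))\in\{0,1\}^{2\kappa}$. Put

$$\delta'=3(2\kappa+2)\delta,\qquad\Delta=8\kappa|\mathbb F|(L+1)\delta',\qquad T=\Big\lfloor\frac1{2\Delta}\Big\rfloor,\qquad N_1=\Big\lfloor\frac m{4q\kappa KT}\Big\rfloor.$$

We have $\Delta\le\delta\,\mathrm{polylog}\,n$. For $C$ large enough, $\Delta<1/2$ and $(T-3)/2\ge1/(\delta\log^Cn)$.

For $t\le T$, $p\in[N_1]$ and $\iota=(r',i)\in\mathbb F_K\times[2\kappa]$, define a message $w^{t,p,\iota}\in\{0,1\}^{N_2}$. If $t<T$, its $j$-th bit is the $i$-th bit of $H_{r'}(f_t(p,j))$. If $t=T$, its $j$-th bit is the parity of $f_T(p,j)$. Let $c^{t,p,\iota}$ be its codeword.

The *true tags* are $\beta_{t,r}=H_r(\pi_t)$ for $t\le T$, and $\beta_{T+1,r}=(\chi,\dots,\chi)$. By construction,

$$w^{t,p_t,(r',i)}_{j_t}=(\beta_{t+1,r'})_i. \tag{7}$$

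**Variables.** Below, $r,r',\alpha,\alpha'$ range over $\mathbb F_K$, and $\beta,\beta'$ range over $\{0,1\}^{2\kappa}$. For each $t\le T$ and $r$, create:

- data wires $\mathsf{data}_{t,r,\alpha,\iota,z}$ and address wires $\mathsf{addr}_{t,r,\alpha',\ell}$;
- for each $\beta=(\alpha,\alpha')$ and $\iota$, a lookup gadget with inputs $(\mathsf{data}_{t,r,\alpha,\iota,z})_z$ and $(\mathsf{addr}_{t,r,\alpha',\ell})_\ell$ and output $\mathsf{out}_{t,r,\beta,\iota}$;
- relay variables $\hat g_{t,r,r',\beta'}\in[0,1]$.

Also create signal variables $g_{t,r,\beta}\in[0,1]$ for $t\le T+1$.

**Constraints.** Besides the gadget inequalities, impose the following for all values of the free indices:

$$\operatorname*{avg}_{r,z}\ \mathsf{data}_{t,r,h_r(p),\iota,z}\big[1-c^{t,p,\iota}(z)\big]\le\delta, \tag{8}$$

$$\operatorname*{avg}_{r}\ \mathsf{addr}_{t,r,h_r(j),\ell}\big[1-j^{(\ell)}\big]\le\delta, \tag{9}$$

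$$g_{t,r,\beta}-\sum_{i=1}^{2\kappa}\mathsf{out}_{t,r,\beta,(r',i)}[1-\beta'_i]\le\hat g_{t,r,r',\beta'}, \tag{10}$$

$$\operatorname*{avg}_r\ \hat g_{t,r,r',\beta'}\le g_{t+1,r',\beta'}, \tag{11}$$

$$g_{1,r,H_r(\pi_1)}\ge1,\qquad g_{T+1,r,(1,\dots,1)}\le0. \tag{12}$$

Every row has $\ell_1$ norm at most $2\kappa+2$. Only the rows (8) depend on the input, and each depends on a single $f_t$. All right-hand sides are fixed.

**The case $\chi=0$.** For all $t,r,\iota$, let the data wires with $\alpha=h_r(p_t)$ carry $c^{t,p_t,\iota}$. Let the address wires with $\alpha'=h_r(j_t)$ carry the coordinates of $j_t$. Evaluate the gadgets with $\beta=\beta_{t,r}$ as in Lemma A.4(ii). Set $g_{t,r,\beta_{t,r}}=1$ and $\hat g_{t,r,r',\beta_{t+1,r'}}=1$. Set all other variables to zero.

The remaining gadgets are satisfied by Lemma A.4(i). The left side of (8) is zero if $p=p_t$, and is otherwise at most $\delta$ by (6). The same argument gives (9).

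In (10), the left side is nonpositive if $\beta\ne\beta_{t,r}$. If $\beta=\beta_{t,r}$ and $\beta'\ne\beta_{t+1,r'}$, then (7) shows that some subtracted term equals one. In the remaining case, the right side equals one. Constraints (11) and (12) hold directly. The system is feasible.

**The case $\chi=1$.** Suppose that an assignment violates each constraint by at most $\delta'$. Use (8) with $p=p_t$ and (9) with $j=j_t$. Their left sides are at most $2\delta'$. Apply Lemma A.4(iii) to the gadgets with $\beta=\beta_{t,r}$, and average over $r$. By (7),

$$\operatorname*{avg}_r\ \mathsf{out}_{t,r,\beta_{t,r},(r',i)}\big[1-(\beta_{t+1,r'})_i\big]\le3|\mathbb F|(L+1)\delta'.$$

This bound does not involve the signal variables. Put $G_t=\operatorname{avg}_r g_{t,r,\beta_{t,r}}$. Average (10) over $r$ at the true tags, and then use (11). For every $r'$,

$$g_{t+1,r',\beta_{t+1,r'}}\ge G_t-6\kappa|\mathbb F|(L+1)\delta'-2\delta'\ge G_t-\Delta.$$

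Thus $G_{t+1}\ge G_t-\Delta$. By (12), $G_1\ge1-\delta'$ and $G_{T+1}\le\delta'$. It follows that

$$1\le T\Delta+2\delta'\le(T+1)\Delta<1,$$

a contradiction. Every assignment therefore violates some constraint by more than $\delta'$.

**Nonnegative entries.** For each variable $x_j$, add a variable $x'_j\in[0,1]$ and the row $x_j+x'_j=1$. Write each existing constraint as $a\cdot x\le b$, and let $a^+,a^-$ be the positive and negative parts of $a$. Replace it by

$$a^+\cdot x+a^-\cdot x'\le b+\|a^-\|_1.$$

Feasibility is preserved. The bounds remain fixed, because the rows (8) were already nonnegative.

Suppose every new row is violated by at most $\delta$ times its $\ell_1$ norm. Then $|x_j+x'_j-1|\le2\delta$ for all $j$, and so $a\cdot x\le b+3\delta\|a\|_1\le b+\delta'$ for every old row. This is impossible when $\chi=1$. The new system meets both conditions of Lemma A.2.

**Size.** There are $2\kappa TK^4$ gadgets, $TN_2L$ rows (9), and $TK^6$ rows (10). The total number of variables and of rows other than (8), after the last transformation, is at most

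$$TK^6|V|\,\mathrm{polylog}\,n\le\delta^{-7}n^{1-\eta/4}\,\mathrm{polylog}\,n\le n/2,$$

because $7/30<1/4$. There are $2\kappa KTN_1\le m/(2q)$ rows (8). Since $n\le m/q$, the system has at most $m/q$ rows and $n$ variables.

Finally,

$$\frac{N}{T^2}\ge\frac mq\cdot\frac{n^{1-\eta/2}\,\delta^4}{\mathrm{polylog}\,n}\ge\frac mq\,n^{1-\eta/2-2\eta/15-o(1)}.$$

For large $n$, Lemma A.2 gives a memory bound of at least $mn^{1-\eta}/q$ bits. ∎
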